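\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\numberwithin{equation}{section}

\begin{document}

\title[Energy norms for nonsymmetric multigrid]{On the existence of energy norms for nonsymmetric multigrid methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent theories of nonsymmetric multigrid require an inner-product norm in which neither the smoother nor the coarse-grid correction amplifies the error. We study when such a norm exists. For arbitrary matrices, its existence, with a strictly contractive smoother, is equivalent to convergence with every complex linear coarse solver that is nonexpansive in some fixed inner-product norm. For scalar constant stencils and translation-invariant norms, we prove an analogue of the Faber--Manteuffel theorem: a standard hierarchy with bounded stencils and orthogonal corrections must form the normal equations of a factor of the operator, unless the operator is a Hermitian semidefinite stencil times stencils with at most two points. For convection-diffusion in two or more dimensions, we treat all inner-product norms. Consider a structured Petrov--Galerkin hierarchy with coarsening factor $s$, uniformly bounded stencils, constant-preserving transfers, and uniformly effective smoothers. Let $\gamma<\sqrt{2s/(s+1)}$. Except for finitely many flow directions, within a bounded number of levels there is a correction whose norm exceeds $\gamma$ in every such norm in which its smoother is nonexpansive. The constant is sharp. The bound extends to smooth coefficients and general boundary conditions when the matrices and norms are polynomially conditioned.
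\end{abstract}

\maketitle

\section{Introduction}

Multigrid methods alternate between a smoothing iteration and a correction computed on a coarser grid; see, e.g.,~\cite{Trottenberg,Vassilevski}. For a symmetric positive definite (SPD) matrix with Galerkin coarse operators, the energy norm controls both processes. In that norm the correction is an orthogonal projection, whichever sparse prolongation is used. Most of the SPD theory rests on this fact.

For a nonsymmetric matrix $A$, it is unclear what should replace the energy norm. Let $T$ be the error propagation matrix of the smoother, let $R$ and $P$ be the restriction and prolongation, and set
\begin{equation}\label{pi}
\Pi:=P(RAP)^{-1}RA.
\end{equation}
We call the norm induced by a Hermitian positive definite (HPD) matrix $X$ an \textit{energy norm} of the two-grid method if
\begin{equation}\label{energy}
\|T\|_{X}\leq 1 \quad\text{and}\quad \|I-\Pi\|_{X}=1.
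\end{equation}
Manteuffel and Southworth~\cite{MS2019} observed that the corrections used in practice are oblique in every known inner product. In~\cite{SM2024}, they called $R$ and $P$ \textit{compatible} if the second condition in~\eqref{energy} holds, and derived compatible pairs for several standard norms. Xu~\cite{Xu} used the compatible prolongation $X^{-1}A^{T}R^{T}$. He obtained a convergence identity in a smoother-induced norm and showed that, in an energy norm, a convergent two-grid method remains convergent with any convergent coarse solver. Optimal compatible pairs were found in~\cite{Xu,Krzysik,NR1}, and a V-cycle theory was built on compatibility in~\cite{NR2}.

The compatible pairs in these works are generally dense, or else they coarsen normal equations. This leaves two questions.

\begin{itemize}[leftmargin=0.8cm]
\item Is an energy norm needed for the robustness that these theories establish, or is it only a convenient device?
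\smallskip
\item Can a sparse multigrid method of the usual kind have an energy norm that has not yet been found? If not, how close can it come? Remarks~7 and~9 of~\cite{SM2024} point to the freedom in the norm and to the possibility of sparser compatible pairs.
\end{itemize}

We answer the first question for general matrices and the second for structured grids.

\begin{itemize}[leftmargin=0.8cm]
\item \textit{Necessity.} Fix an inner-product norm on the coarse space. A two-grid method converges with every nonexpansive complex linear coarse solver if and only if that norm extends to an energy norm in which the smoother is a strict contraction (Theorem~\ref{thm:solver}). When the preconditioned matrix has simple eigenvalues, convergence with every convergent polynomial smoother has a similar characterization (Theorem~\ref{thm:smoother}).
\smallskip
\item \textit{Classification.} For scalar constant stencils, we determine all pairs of finite stencils that are compatible in some translation-invariant norm (Theorem~\ref{thm:pairs}). With standard coarsening, a sparse compatible hierarchy can avoid normal equations exactly when $A$ is a Hermitian semidefinite stencil times stencils with at most two points (Theorem~\ref{thm:FM}). This parallels the theorem of Faber and Manteuffel~\cite{FM} on Krylov methods, with bounded stencils in place of short recurrences.
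\smallskip
\item \textit{A sharp barrier.} For convection-diffusion in dimension $d\geq2$, we drop translation invariance of the norm and allow a different norm on each level. We assume coarsening by a factor $s$, uniformly bounded stencils, constant-preserving transfers, and uniformly effective smoothers, and we exclude finitely many flow directions. Then, for each $\gamma$ below
\begin{displaymath}
\gamma_{s}:=\sqrt{\frac{2s}{s+1}},
\end{displaymath}
every sufficiently long run of levels contains one on which $\|T\|_{X}\leq1$ implies $\|I-\Pi\|_{X}>\gamma$ (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:barrier}). For standard coarsening, $\gamma_{2}=2/\sqrt{3}$. The constant is best possible for every $s$ (Theorem~\ref{thm:sharp}). Smooth variable coefficients and arbitrary boundary conditions are covered when the matrices and norms are polynomially conditioned (Theorem~\ref{thm:variable}).
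\end{itemize}

Thus no choice of norm brings such hierarchies within the theories based on~\eqref{energy}. This does not say that they diverge: exact two-grid methods and particular cycles can be analyzed by other means~\cite{MS2019,Notay,OR}.

Several ingredients are borrowed. Theorem~\ref{thm:solver} is an application of the bounded real lemma of control theory. Lemma~\ref{lem:diag} is a version for projectors of Al Ahmadieh's description of real stable matrices~\cite{AlA}, and its proof uses the Rayleigh inequalities~\cite{Branden}. The barrier builds on the observation, familiar from~\cite{BY,Yavneh}, that coarse grids overestimate the numerical viscosity acting on errors that are constant along the flow. We show that this effect is unavoidable in the above class and that no admissible norm can hide it.

Section~\ref{sec:pre} fixes notation and recalls the tools we need. Sections~\ref{sec:nec}, \ref{sec:class}, and~\ref{sec:barrier} treat necessity, classification, and the barrier. Section~\ref{sec:ex} applies the results to the upwind scheme and proves sharpness. Section~\ref{sec:con} concludes the paper.

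\section{Preliminaries}\label{sec:pre}

We work over $\C$. Real SPD norms are included, since complexification does not change the induced norm of a real matrix. The following notation is used.

\begin{itemize}[leftmargin=2.4cm]
\item[$\mathcal{R}(\cdot),\mathcal{N}(\cdot)$:] range and null space.
\item[$\rho(\cdot)$:] spectral radius.
\item[$\|\cdot\|_{X}$:] the vector norm $(\mathbf{v}^{*}X\mathbf{v})^{1/2}$ and its operator norm, for HPD $X$.
\item[$\mathscr{Q}$:] the polynomials $q$ with $|q|\leq1$ on the closed unit disc.
\item[$\mathbb{T}^{d}$:] the torus of points $z=(e^{\ii\theta_{1}},\ldots,e^{\ii\theta_{d}})$, $\theta\in\R^{d}$.
\end{itemize}

Let $A\in\C^{n\times n}$, $R\in\C^{n_{\rm c}\times n}$, and $P\in\C^{n\times n_{\rm c}}$ with $0<n_{\rm c}<n$, and let $A_{\rm c}:=RAP$ be nonsingular. If $A_{\rm c}^{-1}$ is replaced by a linear coarse solver $B_{\rm c}\in\C^{n_{\rm c}\times n_{\rm c}}$, the error propagation matrices of the coarse solver and of the two-grid method are
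\begin{displaymath}
E_{\rm c}:=I-B_{\rm c}A_{\rm c}\quad\text{and}\quad E_{\rm ITG}:=(I-PB_{\rm c}RA)T.
\end{displaymath}
We have $\|I-\Pi\|_{X}=\|\Pi\|_{X}\geq1$, with equality if and only if $X\Pi$ is Hermitian; see, e.g.,~\cite{SM2024}.

Von Neumann's inequality~\cite[Chapter~1]{Paulsen} states that $\|T\|_{X}\leq1$ implies $\|q(T)\|_{X}\leq1$ for all $q\in\mathscr{Q}$. It gives a lower bound that does not involve $X$:
\begin{equation}\label{vN}
\|T\|_{X}\leq1\quad\Longrightarrow\quad\|I-\Pi\|_{X}\geq\|(I-\Pi)q(T)\|_{X}\geq\rho\big((I-\Pi)q(T)\big).
\end{equation}
We also need the strict bounded real lemma in discrete time; see, e.g.,~\cite{BGH}.

\begin{lemma}\label{lem:BRL}
Let $T=(T_{ij})_{i,j=1}^{2}$ be a complex block matrix with square diagonal blocks, and let $G(z):=T_{22}+T_{21}(zI-T_{11})^{-1}T_{12}$. If $\rho(T_{11})<1$ and $\|G(z)\|_{2}<1$ for all $|z|=1$, then $\|T\|_{X}<1$ for some HPD matrix $X=\diag(Z,I)$.
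\end{lemma}

Finally, we recall the Fourier description of a two-grid method~\cite[Chapter~4]{Trottenberg}. A finite stencil $(A\mathbf{u})_{j}=\sum_{\alpha}a_{\alpha}\mathbf{u}_{j+\alpha}$ on $\Z^{d}$ has the symbol $a(z)=\sum_{\alpha}a_{\alpha}z^{\alpha}$. Let the coarse grid be a proper sublattice $\Gamma\subset\Z^{d}$ of finite index, and let
\begin{displaymath}
\mathcal{G}:=\{\zeta\in\mathbb{T}^{d}:\zeta^{\alpha}=1\ \text{for all }\alpha\in\Gamma\},\qquad f_{\zeta}(z):=f(\zeta z).
\end{displaymath}
The restriction applies a stencil with symbol $r$ and samples on $\Gamma$. The prolongation extends by zero and applies a stencil with symbol $|\mathcal{G}|\,p$. The coarse operator then has the symbol
\begin{displaymath}
a_{\rm c}=\sum_{\zeta\in\mathcal{G}}(rap)_{\zeta}.
\end{displaymath}
The grid functions $j\mapsto(\zeta z)^{j}$, $\zeta\in\mathcal{G}$, span the \textit{space of harmonics} of $z$. If $a_{\rm c}(z)\neq0$, then $\Pi$ acts on this space by the matrix
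\begin{equation}\label{hatpi}
\widehat{\Pi}=\frac{1}{a_{\rm c}}\big(p_{\zeta}\,r_{\zeta'}a_{\zeta'}\big)_{\zeta,\zeta'\in\mathcal{G}}.
\end{equation}

\section{Necessity of an energy norm}\label{sec:nec}

No grid structure is assumed in this section. We first fix the smoother and vary the coarse solver. The following theorem provides a converse to the inexact theory in~\cite[Section~4]{Xu}.

\begin{theorem}\label{thm:solver}
Let $T\in\C^{n\times n}$, and let $Y\in\C^{n_{\rm c}\times n_{\rm c}}$ be HPD. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item $\rho(E_{\rm ITG})<1$ for every $B_{\rm c}\in\C^{n_{\rm c}\times n_{\rm c}}$ with $\|E_{\rm c}\|_{Y}\leq1$.
\item There is an HPD matrix $X$ with $P^{*}XP=Y$, $\|I-\Pi\|_{X}=1$, and $\|T\|_{X}<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in a basis consisting of a basis of $\mathcal{N}(RA)$ followed by the columns of $PY^{-1/2}$. Then
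\begin{displaymath}
E_{\rm ITG}=\begin{pmatrix}I&0\\0&\Delta\end{pmatrix}\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix},\qquad\Delta=Y^{\frac12}E_{\rm c}Y^{-\frac12},
\end{displaymath}
and in (i) the matrix $\Delta$ ranges over all matrices with $\|\Delta\|_{2}\leq1$. The first two conditions in (ii) say that $X=\diag(Z,I)$ in this basis. Hence (ii) gives $\|E_{\rm ITG}\|_{X}<1$, and (i) follows.

Conversely, assume (i). The choice $\Delta=0$ gives $\rho(T_{11})<1$. Suppose that $\|G(z)\mathbf{y}\|_{2}\geq\|\mathbf{y}\|_{2}>0$ for some $|z|=1$, with $G$ as in Lemma~\ref{lem:BRL}. There is a rank-one matrix $\Delta$ with $\|\Delta\|_{2}\leq1$ and $\Delta G(z)\mathbf{y}=z\mathbf{y}$. Set $\mathbf{x}=(zI-T_{11})^{-1}T_{12}\mathbf{y}$. Then $T$ maps $(\mathbf{x},\mathbf{y})$ to $(z\mathbf{x},G(z)\mathbf{y})$, so $z$ is an eigenvalue of $E_{\rm ITG}$. This contradicts (i). Lemma~\ref{lem:BRL} now yields (ii).
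\end{proof}

\begin{corollary}\label{cor:diverge}
Suppose that $\rho((I-\Pi)q(T))>1$ for some $q\in\mathscr{Q}$. Then, for every HPD matrix $Y$, there is a complex linear coarse solver with $\|E_{\rm c}\|_{Y}<1$ and $\rho(E_{\rm ITG})>1$.
\end{corollary}

\begin{proof}
Otherwise, by continuity, $\rho(E_{\rm ITG})\leq1$ whenever $\|E_{\rm c}\|_{Y}\leq1$. For $0<\tau<1$, Theorem~\ref{thm:solver} then applies to $\tau T$, and~\eqref{vN} gives $\rho((I-\Pi)q(\tau T))\leq1$. Letting $\tau\to1$ yields a contradiction.
\end{proof}

Next, we solve the coarse problem exactly and vary the smoother. The analysis depends on the following lemma.

\begin{lemma}\label{lem:diag}
Let $\Pi=\Pi^{2}\in\C^{n\times n}$ be irreducible, $n\geq2$. If $\rho((I-\Pi)D)<1$ for every complex diagonal matrix $D$ with $\|D\|_{2}<1$, then $X\Pi$ is Hermitian for some positive diagonal matrix $X$.
\end{lemma}

\begin{proof}
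Write $\Pi=VW$ with $WV=I$. For $Z=\diag(z_{1},\ldots,z_{n})$, define
\begin{displaymath}
f(z):=\det(WZV)\quad\text{and}\quad G(z):=V(WZV)^{-1}W.
\end{displaymath}
Each variable enters $WZV$ through a matrix of rank at most one, and $fG_{ij}$ is, up to sign, a bordered determinant of $WZV$. Thus $f$ and all $fG_{ij}$ are affine in each variable. Differentiation gives
\begin{equation}\label{dG}
\partial_{i}f=fG_{ii}\quad\text{and}\quad\partial_{k}G_{ij}=-G_{ik}G_{kj}.
\end{equation}
By the second identity, $G_{ik}\not\equiv0$ and $G_{kj}\not\equiv0$ imply $G_{ij}\not\equiv0$. Since $G(1,\ldots,1)=\Pi$ is irreducible, no $G_{ij}$ vanishes identically.

For $Z=(I-D)^{-1}$, we have $I+DZ=Z$, and hence
\begin{displaymath}
\det\big(I-(I-\Pi)D\big)=\det(I-D)\det(I+WDZV)=\det(I-D)f(z).
\end{displaymath}
So $f(z)\neq0$ if all $\re z_{i}>1/2$. By homogeneity, $f(z)\neq0$ if all $z_{i}$ lie in the open upper half-plane. At such a point, $G_{ii}$ equals $0$ or $1/(z_{i}-\omega)$, where $\omega$ is the root of $f$ in the $i$th variable and $\im\omega\leq0$. Thus $\im G_{ii}\leq0$ there. Likewise, $\im G_{ii}\geq0$ if all $z_{i}$ lie in the lower half-plane.

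By continuity, $G_{ii}$ is real at every real point $z$ with $f(z)\neq0$. Adding a small positive multiple of $\ii$ to $z_{j}$ shows that $\partial_{j}G_{ii}\leq0$ there, that is,
\begin{displaymath}
G_{ij}G_{ji}\geq0.
\end{displaymath}
Moreover, $f(1,\ldots,1)=1$ and~\eqref{dG} show that $f$ has real coefficients.

It follows that $c_{ij}:=G_{ij}/\overline{G_{ji}}$ is positive on a dense open subset of $\R^{n}$ and is a quotient of two polynomials that are affine in each variable. A nonconstant M\"obius map sends the extended real line onto a circle or a line, which cannot lie in $[0,\infty]$. Hence $c_{ij}$ depends on no variable and is a positive constant. Differentiating $G_{ij}=c_{ij}\overline{G_{ji}}$ and using~\eqref{dG}, we obtain $c_{ik}c_{kj}=c_{ij}$. With $x_{j}:=c_{1j}$, this gives $x_{i}\Pi_{ij}=x_{j}\overline{\Pi_{ji}}$.
\end{proof}

\begin{theorem}\label{thm:smoother}
Let $K=M^{-1}A$ have $n$ distinct nonzero eigenvalues, and let $\mathscr{X}$ be the set of HPD matrices in whose inner products the eigenvectors of $K$ are orthogonal. The following are equivalent.
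\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item $\rho((I-\Pi)q(K))<1$ for every complex polynomial $q$ with $q(0)=1$ and $\rho(q(K))<1$.
\item $\inf_{X\in\mathscr{X}}\|I-\Pi\|_{X}=1$.
\end{enumerate}
If these hold and $K$ and $\Pi$ have no common nontrivial invariant subspace, then the infimum is attained.
\end{theorem}

\begin{proof}
In an eigenbasis of $K$, the matrices $q(K)$ with $q(0)=1$ are all the diagonal matrices, and $\mathscr{X}$ consists of the positive diagonal matrices. Since $\|q(K)\|_{X}=\rho(q(K))$ for $X\in\mathscr{X}$, (ii) implies (i).

Assume (i), and permute $\Pi$ to block triangular form with diagonal blocks that are irreducible or of order one. These blocks are projectors, and each one of order at least two satisfies the hypothesis of Lemma~\ref{lem:diag}. A diagonal similarity therefore makes all of them Hermitian. A further scaling, constant on each block, makes the off-diagonal blocks arbitrarily small. This proves (ii). If there is no common invariant subspace, there is only one block.
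\end{proof}

\section{Classification of sparse compatible transfer operators}\label{sec:class}

In this section, $A$, $R$, and $P$ are given by scalar constant stencils. A \textit{translation-invariant norm} is a weighted $L^{2}$-norm of the Fourier transform, with any weight $x$ that is positive and finite almost everywhere on $\mathbb{T}^{d}$. The pair $(r,p)$ is compatible in this norm if $\diag(x_{\zeta})\widehat{\Pi}$ is Hermitian almost everywhere. Examples are the norms induced by the Jacobi smoother, $(A+A^{*})/2$, $\sqrt{A^{*}A}$, and $A^{*}A$, whenever these are positive.

Symbols belong to $\mathscr{L}:=\C[z_{1}^{\pm1},\ldots,z_{d}^{\pm1}]$. This is a unique factorization domain whose units are the nonzero multiples of monomials. We write $v_{b}(f)$ for the multiplicity of an irreducible element $b$ in a rational function $f$. The adjoint stencil has the symbol $f^{*}$, which equals $\bar{f}$ on $\mathbb{T}^{d}$. The notation $f\geq0$ refers to values on $\mathbb{T}^{d}$. Recall that the Newton polytope (the convex hull of the exponents) of a product is the Minkowski sum of those of the factors.

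We call an irreducible element $b$ \textit{indefinite} if $b^{*}$ is a unit multiple of $b$ but no unit multiple of $b$ is nonnegative. Our first lemma expresses nonnegativity through multiplicities.

\begin{lemma}\label{lem:sign}
A nonzero rational function $f$ has a nonnegative unit multiple if and only if $v_{b}(f)=v_{b^{*}}(f)$ for every irreducible $b$ and $v_{b}(f)$ is even for every indefinite $b$.
\end{lemma}

\begin{proof}
Under these conditions, $f$ is a unit times a product of integer powers of elements $bb^{*}$ and of nonnegative irreducible elements. This proves sufficiency.

Conversely, let $f\geq0$. Then $f=f^{*}$, which gives the first condition. Suppose that $v_{b}(f)$ is odd for an indefinite $b$. Multiplying $f$ by the squared modulus of its denominator and dividing by a power of $bb^{*}$, we obtain $bu\geq0$ for some $u\in\mathscr{L}$ coprime to $b$. Write $b^{*}=\omega^{2}z^{\alpha}b$ with $|\omega|=1$. Then $h(\theta):=\omega e^{\ii\alpha\cdot\theta/2}b(z)$ is real on $\R^{d}$. If $h$ had one sign, translation by $2\pi$ in each variable would give $\alpha\in2\Z^{d}$, and $b$ would not be indefinite. Thus $h$ takes both signs.

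By Gauss's lemma and B\'ezout's identity, for each $j$ the ideal $(b,u)$ contains a nonzero element $u_{j}$ independent of $z_{j}$. Join a point with $h>0$ to a point with $h<0$ by changing one coordinate at a time. For generic endpoints, $h\neq0$ at the corners of this path and $u_{j}\neq0$ on its $j$th segment. On some segment, $h$ has a zero of odd order, and $u\neq0$ at that zero. Hence $bu$ changes sign, a contradiction.
\end{proof}

The following theorem describes all compatible pairs for an arbitrary coarse lattice $\Gamma$.

\begin{theorem}\label{thm:pairs}
Let $a,r,p\in\mathscr{L}$ with $a_{\rm c}\not\equiv0$. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item The pair $(r,p)$ is compatible in some translation-invariant norm.
\item For almost every $z\in\mathbb{T}^{d}$, $\rho((I-\widehat{\Pi})D)<1$ for all diagonal $D$ with $\|D\|_{2}<1$.
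\item $rap/a_{\rm c}\geq0$.
\item $rap=gc$, where $g,c\in\mathscr{L}$, $g\geq0$, and all exponents of $c$ lie in $\Gamma$.
\end{enumerate}
In that case, $x=g/|p|^{2}$ is a weight for {\rm(i)}.
\end{theorem}

\begin{proof}
Set $f:=rap$. The implication (i)\,$\Rightarrow$\,(ii) is immediate.

``(ii)\,$\Rightarrow$\,(iii)'': For almost every $z$, the matrix~\eqref{hatpi} has no zero entry. By Lemma~\ref{lem:diag}, it is diagonally similar to an orthogonal projector. Its diagonal entry $f/a_{\rm c}$ is therefore nonnegative.

``(iii)\,$\Rightarrow$\,(iv)'': Since $a_{\rm c}$ is invariant under $\mathcal{G}$, we have $f/f_{\zeta}\geq0$ for all $\zeta\in\mathcal{G}$. Let $c$ be a greatest common divisor of the $f_{\zeta}$, and let $g:=f/c$. Then
\begin{displaymath}
v_{b}(g)=\max_{\zeta\in\mathcal{G}}v_{b}(f/f_{\zeta})
\end{displaymath}
for every irreducible $b$. Both conditions in Lemma~\ref{lem:sign} are preserved by this maximum, so we may normalize $c$ such that $g\geq0$. Each $c_{\zeta}$ is again a greatest common divisor and has the same exponents as $c$. Hence $c_{\zeta}/c$ is constant, and it equals $\zeta^{\alpha}$ for every exponent $\alpha$ of $c$. It also equals $(f_{\zeta}/f)(g/g_{\zeta})\geq0$. Thus $\zeta^{\alpha}=1$ for all $\zeta\in\mathcal{G}$, that is, $\alpha\in\Gamma$.

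``(iv)\,$\Rightarrow$\,(i)'': We have $a_{\rm c}=c\sum_{\eta\in\mathcal{G}}g_{\eta}$. With $x=g/|p|^{2}$, the $(\zeta,\zeta')$ entry of $\diag(x_{\zeta})\widehat{\Pi}$ is $g_{\zeta}g_{\zeta'}/(\bar{p}_{\zeta}p_{\zeta'}\sum_{\eta}g_{\eta})$, so this matrix is Hermitian.
\end{proof}

We now turn to hierarchies with standard coarsening. Given $a_{0}=a$ and $r_{\ell},p_{\ell}\in\mathscr{L}$ for $\ell=0,1,\ldots$, define the coarse symbols, which are assumed to be nonzero, by
\begin{displaymath}
a_{\ell+1}(z^{2})=\sum_{\zeta\in\{\pm1\}^{d}}(r_{\ell}a_{\ell}p_{\ell})(\zeta z).
\end{displaymath}
The prolongation from level $\ell$ to level $0$ has the symbol $p^{(\ell)}(z):=\prod_{k<\ell}p_{k}(z^{2^{k}})$, and $r^{(\ell)}$ is defined in the same way. We say that the hierarchy
\begin{itemize}[leftmargin=0.8cm]
\item is \textit{sparse} if the exponents of all $r_{\ell}$ and $p_{\ell}$ lie in one bounded set;
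\item is \textit{compatible} if each $(r_{\ell},p_{\ell})$ is compatible for $a_{\ell}$ in some translation-invariant norm, which may depend on $\ell$;
\item \textit{forms normal equations} if $b^{*}$ divides some $r^{(\ell)}$ or $p^{(\ell)}$, where $b$ is an irreducible factor of $a$ with more than two terms.
\end{itemize}
For irreducible $a$, the last property implies that some coarse operator has the form $R_{0}AA^{*}P_{0}$, with finite stencils $R_{0}$ and $P_{0}$.

\begin{theorem}\label{thm:FM}
A nonzero symbol $a\in\mathscr{L}$ has a sparse compatible hierarchy that does not form normal equations if and only if
\begin{equation}\label{factor}
a=g\,b_{1}\cdots b_{J},
\end{equation}
where $g,b_{j}\in\mathscr{L}$, $g\geq0$, and each $b_{j}$ has at most two terms.
\end{theorem}

\begin{proof}
Assume~\eqref{factor}. A unit can be absorbed into $r_{0}$, so we may take $b_{j}=1-\lambda_{j}z^{\alpha_{j}}$. Let $p_{0}$ be the symbol of multilinear interpolation, and set $r_{0}:=p_{0}^{*}\prod_{j}(1+\lambda_{j}z^{\alpha_{j}})$, as in cyclic reduction. Then
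\begin{displaymath}
r_{0}ap_{0}=|p_{0}|^{2}g\prod_{j}\big(1-\lambda_{j}^{2}z^{2\alpha_{j}}\big).
\end{displaymath}
The pair is compatible by Theorem~\ref{thm:pairs}, and $a_{1}=g_{1}\prod_{j}(1-\lambda_{j}^{2}z^{\alpha_{j}})$ with $0\not\equiv g_{1}\geq0$. The construction can thus be repeated with the same exponents. All transfer symbols are products of binomials, so the hierarchy does not form normal equations.

Conversely, consider a hierarchy with the stated properties, and let $s=2^{\ell}$. Multiplying the inequalities in Theorem~\ref{thm:pairs}\,(iii) over the first $\ell$ levels gives $r^{(\ell)}ap^{(\ell)}/a_{\ell}(z^{s})\geq0$. The same theorem with $\Gamma=s\Z^{d}$ yields
\begin{equation}\label{composite}
r^{(\ell)}ap^{(\ell)}=gc,\qquad g\geq0,\qquad c_{\zeta}=c\quad(\zeta\in\mathcal{G}).
\end{equation}
By sparsity, the Newton polytope of $c$ has diameter $O(s)$.

Let $b$ be irreducible with more than two terms. Its exponents are not collinear, because polynomials in one variable split over $\C$. Choose two linearly independent differences $\alpha,\alpha'$ of its exponents, and two coordinates in which they have a minor $\iota\neq0$. There are $s^{2}$ elements of $\mathcal{G}$ that equal one in all other coordinates. On this subgroup, the map $\zeta\mapsto(\zeta^{\alpha},\zeta^{\alpha'})$ has a kernel of order at most $|\iota|$. If $b_{\zeta}$ and $b_{\zeta'}$ differ by a unit, then $\zeta$ and $\zeta'$ have the same image. Hence at least $s^{2}/|\iota|$ of the $b_{\zeta}$ are pairwise coprime. If $b$ divides $c$, they all do, and the Newton polytope of $c$ has diameter at least $s^{2}/|\iota|$. This is impossible for large $\ell$.

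Fix $\ell$ so large that no irreducible factor of $aa^{*}$ with more than two terms divides $c$. Let $b$ be such a factor of $a$. Since $b^{*}$ does not divide $r^{(\ell)}p^{(\ell)}$, we obtain from~\eqref{composite} and Lemma~\ref{lem:sign} that
\begin{displaymath}
v_{b}(a)\leq v_{b}(g)=v_{b^{*}}(g)=v_{b^{*}}(a).
\end{displaymath}
In particular, $b^{*}$ divides $a$. Exchanging $b$ and $b^{*}$ gives equality throughout, and the common value is even if $b$ is indefinite. By Lemma~\ref{lem:sign}, the product of all these factors of $a$, with multiplicities, has a nonnegative unit multiple. This proves~\eqref{factor}.
\end{proof}

\begin{remark}
Every symbol has the form~\eqref{factor} when $d=1$. For example, let $a=1-z^{-1}$, $p=(1+z^{-1})/2$, and $r=|p|^{2}$. This pair preserves constants, reproduces $a$ on the coarse grid up to scaling, and is compatible in the Euclidean norm. One-dimensional model problems therefore miss the obstruction studied next.
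\end{remark}

\section{A lower bound in arbitrary inner-product norms}\label{sec:barrier}

We now allow all HPD norms, several unknowns per grid cell, and smoothers that are invariant only under coarse-grid translations. Let $d\geq2$, and coarsen by an integer factor $s\geq2$ in every direction. Level $\ell$ has $m_{\ell}$ unknowns per cell. Its symbols $A_{\ell}(\theta)$, $P_{\ell}(\theta)$, and $R_{\ell}(\theta)$ are matrix-valued trigonometric polynomials.

Evaluate these symbols at $\theta+2\pi k/s$ for $k\in\{0,\ldots,s-1\}^{d}$, with $k=0$ first. Collect the values in a block diagonal matrix $\widehat{A}_{\ell}$, a block column $\widehat{P}_{\ell}$, and a block row $\widehat{R}_{\ell}$. The hierarchy is given by
\begin{gather*}
A_{\ell+1}(s\theta)=s\,(\widehat{R}_{\ell}\widehat{A}_{\ell}\widehat{P}_{\ell})(\theta),\\
\widehat{\Pi}_{\ell}=\widehat{P}_{\ell}(\widehat{R}_{\ell}\widehat{A}_{\ell}\widehat{P}_{\ell})^{-1}\widehat{R}_{\ell}\widehat{A}_{\ell},\qquad\widehat{T}_{\ell}=I-\widehat{N}_{\ell}\widehat{A}_{\ell},
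\end{gather*}
where $\widehat{N}_{\ell}(\theta)$ represents all smoothing steps on level $\ell$ together. The factor $s$ keeps the convection term of unit size and does not affect the projectors. Let $\e$ denote the first coordinate vector of any length. We make the following assumptions, with constants $m$, $w$, and $C_{0}$ independent of $\ell$.

\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=1.1cm]
\item \textit{Bounded stencils.} We have $m_{\ell}\leq m$. The stencils of $A_{\ell}$, $P_{\ell}$, and $R_{\ell}$ lie in $[-w,w]^{d}$, and their entries are bounded by $C_{0}$.
\smallskip
\item \textit{Consistency.} We have $A_{\ell}(0)=\diag(0,D_{\ell})$, where $D_{\ell}$ has order $m_{\ell}-1$ and $\|D_{\ell}^{-1}\|_{2}\leq C_{0}$. Moreover, $\widehat{P}_{\ell}(0)\e=\e$, $\e^{T}\widehat{R}_{\ell}(0)=\e^{T}$, and
\begin{displaymath}
\e^{T}A_{0}(\theta)\e=\ii\beta\cdot\theta+O(|\theta|^{2})
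\end{displaymath}
for a unit vector $\beta\in\R^{d}$, the flow direction.
\smallskip
\item \textit{Smoothing.} For $|\theta|\leq1/C_{0}$, the symbol $\widehat{N}_{\ell}$ is continuous, $\|\widehat{N}_{\ell}\|_{2}\leq C_{0}$, and $\rho(\widehat{T}_{\ell})\leq1$. All eigenvalues of $\widehat{T}_{\ell}$ but one, counted with multiplicity, have modulus at most $1-1/C_{0}$ there.
\smallskip
\item \textit{Direction.} The vector $\beta$ is not parallel to a nonzero integer vector in $[-2mw,2mw]^{d}$.
\end{enumerate}

\begin{remark}
For one unknown per cell, $D_{\ell}$ is absent. Then (H2) says that $A_{0}$ is a convection-diffusion stencil and that $P_{\ell}$ and a multiple of $R_{\ell}^{T}$ interpolate constants exactly. For several unknowns, the bases of unknowns and equations are chosen so that $\e$ represents the constants. Assumption (H3) asks the smoother to damp the oscillatory harmonics of very smooth modes uniformly in $\ell$. Hierarchies that lose this property on coarse levels are not covered. The transfers may depend on $\ell$ and on the operator in any way.
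\end{remark}

We first prove a lemma in plane geometry, which is the source of the constant $\gamma_{s}$. For $\xi\in\C$, let
\begin{displaymath}
\Phi(\xi):=|\xi|+|1-\xi|.
\end{displaymath}

\begin{lemma}\label{lem:circle}
Let $\sigma>1$, and let $\kappa,\kappa'\in\C$ satisfy $|\kappa'|>\sigma|\kappa|$. Then there is $t\in\R$ such that
\begin{displaymath}
\Phi\Big(\frac{\kappa+\ii t}{\kappa'+\ii t}\Big)=\gamma_{\sigma}=\sqrt{\frac{2\sigma}{\sigma+1}},\qquad|t|\leq C_{\sigma}|\kappa'|,\qquad|\kappa'+\ii t|\geq\frac{|\kappa'|}{C_{\sigma}},
\end{displaymath}
where $C_{\sigma}$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
As $t$ runs through $\R\cup\{\infty\}$, the point $\xi=(\kappa+\ii t)/(\kappa'+\ii t)$ traces a line or a circle through $1$ and $\kappa/\kappa'$. Since $\Phi(1)=1$, the first assertion follows by continuity once we find a point of this curve with $\Phi\geq\gamma_{\sigma}$. For a line, this is clear.

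In the case of a circle, the radius exceeds $\varrho:=(1-1/\sigma)/2$. The enclosed disc therefore contains a disc of radius $\varrho$ whose center $c$ satisfies $|1-c|=\varrho$. The function $\Psi(c):=\max_{|\xi-c|\leq\varrho}\Phi(\xi)$ is convex and is invariant under $c\mapsto\bar{c}$ and $c\mapsto1-c$. As $\re c\geq1-\varrho>1/2$, we get
\begin{displaymath}
\Psi(c)\geq\Psi(\re c)\geq\Psi(1-\varrho).
\end{displaymath}
On the circle $|\xi-(1-\varrho)|=\varrho$, we have $|\xi|^{2}=1-|1-\xi|^{2}(1-\varrho)/\varrho$. At the point with $|1-\xi|=\varrho/\sqrt{1-\varrho}\leq2\varrho$, this gives $\Phi(\xi)=1/\sqrt{1-\varrho}=\gamma_{\sigma}$. Since the convex function $\Phi$ attains its maximum over the original disc on the boundary, the required point exists.

Finally, $\Phi(\xi)=\gamma_{\sigma}$ implies $(\gamma_{\sigma}-1)/2\leq|1-\xi|\leq\gamma_{\sigma}$. The two bounds then follow from $\kappa'+\ii t=(\kappa'-\kappa)/(1-\xi)$.
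\end{proof}

The main result is as follows. By~\eqref{vN}, it bounds the correction from below in all admissible norms at once.

\begin{theorem}\label{thm:barrier}
Assume {\rm(H1)--(H4)}, and let $1<\gamma<\gamma_{s}$. There is an integer $L$, depending only on $\gamma,s,d,m,w,C_{0}$, and $\beta$, such that among any $L$ consecutive two-grid methods of the hierarchy there is one for which
\begin{equation}\label{barrier}
\rho\big((I-\widehat{\Pi}_{\ell}(\theta))\,q(\widehat{T}_{\ell}(\theta))\big)>\gamma
\end{equation}
for some $q\in\mathscr{Q}$ and all $\theta$ in a nonempty open set on which the coarse symbol is nonsingular.
\end{theorem}

\begin{proof}
Fix $\sigma\in(1,s)$ and $\tau\in(0,1)$ with $\tau\gamma_{\sigma}>\gamma$. Let $\delta>0$ be small. The constants in $O(\cdot)$ depend only on $\sigma$ and on the data listed in the theorem, not on $\ell$ or $\delta$.

By (H2), $\widehat{A}_{\ell}\e$ and $\e^{T}\widehat{A}_{\ell}$ are $O(|\theta|)$, and hence
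\begin{displaymath}
\e^{T}\widehat{R}_{\ell}\widehat{A}_{\ell}\widehat{P}_{\ell}\e=\e^{T}A_{\ell}(\theta)\e+O(|\theta|^{2}).
\end{displaymath}
Thus $\e^{T}A_{\ell}\e$ has the gradient $\ii\beta$ at the origin on every level. For small $\theta$, let $a_{\ell}(\theta)$ be the scalar Schur complement of the trailing block of order $m_{\ell}-1$ in $A_{\ell}(\theta)$. The corresponding Schur complement in $\widehat{R}_{\ell}\widehat{A}_{\ell}\widehat{P}_{\ell}$ is $f_{\ell}(\theta):=a_{\ell+1}(s\theta)/s$. By (H1) and (H2),
\begin{equation}\label{grad}
a_{\ell}(0)=f_{\ell}(0)=0,\qquad\nabla a_{\ell}=\ii\beta+O(|\theta|),\qquad\nabla f_{\ell}=\ii\beta+O(|\theta|),
\end{equation}
and $|a_{\ell}|$ is uniformly comparable to $|\det A_{\ell}|$ near the origin.

\smallskip
\textit{Step 1: Some level increases the crosswind viscosity.} Let
\begin{displaymath}
\mathcal{C}:=\{\eta\in\R^{d}:\beta\cdot\eta=0,\ 0<|\eta|\leq\delta\}\quad\text{and}\quad V_{\ell}:=\sup_{\eta\in\mathcal{C}}\frac{|a_{\ell}(\eta)|}{|\eta|^{2}}.
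\end{displaymath}
By~\eqref{grad}, $V_{\ell}=O(1)$. By (H4), the integer points of $[-mw,mw]^{d}$ have distinct orthogonal projections onto $\beta^{\perp}$. The corresponding exponentials are therefore linearly independent on $\mathcal{C}$, and the supremum over $\mathcal{C}$ is a norm on their finite-dimensional span. This span contains $\det A_{\ell}$, whose gradient at the origin, $\ii\beta\det D_{\ell}$, is bounded away from zero. Consequently, $V_{\ell}\geq c_{\delta}>0$ with $c_{\delta}$ independent of $\ell$.

If $|f_{\ell}|\leq\sigma|a_{\ell}|$ on $\mathcal{C}$, then the identity $a_{\ell+1}(\eta)=sf_{\ell}(\eta/s)$ gives $V_{\ell+1}\leq(\sigma/s)V_{\ell}$. For $L$ large enough, depending on $\delta$, this cannot happen on $L$ consecutive levels. Hence, on one of them, there is $\eta\in\mathcal{C}$ with
\begin{displaymath}
|\kappa'|>\sigma|\kappa|,\quad\text{where}\quad\kappa:=a_{\ell}(\eta),\quad\kappa':=f_{\ell}(\eta)=O(\delta^{2}).
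\end{displaymath}
We fix this level and omit the index $\ell$.

\smallskip
\textit{Step 2: Choice of the frequency.} Take $t$ from Lemma~\ref{lem:circle} and set $\theta:=\eta+t\beta$, so that $|\theta|=O(\delta)$. All symbols are now evaluated at $\theta$. By~\eqref{grad},
\begin{displaymath}
a=\kappa+\ii t+O(\delta|\kappa'|)\quad\text{and}\quad f=\kappa'+\ii t+O(\delta|\kappa'|).
\end{displaymath}
For small $\delta$, it follows that $f\neq0$, so the coarse symbol is nonsingular, and
\begin{equation}\label{ratio}
\Phi(a/f)=\gamma_{\sigma}+O(\delta).
\end{equation}

\smallskip
\textit{Step 3: The slow mode of the smoother.} Let $\mu_{0},\mu_{1},\ldots$ be the eigenvalues of $\widehat{T}$, with $|\mu_{j}|\leq1-1/C_{0}$ for $j\geq1$. Since $\prod_{j}(1-\mu_{j})=\det(\widehat{N}\widehat{A})=O(|a|)$, we have $\mu_{0}=1+O(|a|)$. For small $\delta$, this eigenvalue is simple, and its spectral projector
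\begin{displaymath}
Q=\prod_{j\geq1}\frac{\widehat{T}-\mu_{j}I}{\mu_{0}-\mu_{j}}
\end{displaymath}
has rank one and norm $O(1)$.

By the definition of the Schur complement, there is $\mathbf{v}=\e+O(\delta)$ with $\widehat{A}\mathbf{v}=a\e$. Then $\widehat{T}\mathbf{v}=\mathbf{v}+O(|a|)$, and hence $Q\mathbf{v}=\mathbf{v}+O(|a|)$. We may thus write $Q=(Q\mathbf{v})\mathbf{y}^{T}$ with $\mathbf{y}=O(1)$ and $\mathbf{y}^{T}\mathbf{v}=1$. Using $\e^{T}\widehat{A}=O(\delta)$, we obtain
\begin{displaymath}
\mathbf{y}^{T}\e=1+O(\delta),\qquad\widehat{A}Q\mathbf{v}=O(|a|),\qquad\e^{T}\widehat{A}Q\mathbf{v}=a+O(\delta|a|).
\end{displaymath}
Block inversion, together with (H2) and $f=O(\delta)$, gives
\begin{displaymath}
\widehat{P}(\widehat{R}\widehat{A}\widehat{P})^{-1}\widehat{R}=\frac{1}{f}\big(\e\e^{T}+O(\delta)\big).
\end{displaymath}
Therefore, $\xi:=\tr(\widehat{\Pi}Q)=\mathbf{y}^{T}\widehat{\Pi}Q\mathbf{v}=\big(a+O(\delta|a|)\big)/f$, and~\eqref{ratio} yields
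\begin{equation}\label{trace}
\Phi(\xi)=\gamma_{\sigma}+O(\delta).
\end{equation}

\smallskip
\textit{Step 4: Construction of $q$.} Consider the Blaschke product
\begin{displaymath}
B(\mu):=\prod_{j\geq1}\frac{\mu-\mu_{j}}{1-\bar{\mu}_{j}\mu}.
\end{displaymath}
We have $B(\widehat{T})=B(\mu_{0})Q$. Also, $|B(\mu_{0})|=1+O(\delta)$, because $|B(1)|=1$ and $B'=O(1)$ on the unit disc. We now fix $\delta$, and with it $L$, so that
\begin{displaymath}
\tau\Phi(\xi)>\gamma\quad\text{and}\quad|B(\mu_{0})|>\frac{2\tau}{1+\tau^{2}}.
\end{displaymath}
Choose $u$ with $|u|=1$ and $|1-\xi+u\xi|=\Phi(\xi)$. The automorphism $\phi(\mu):=(\mu+\tau u)/(1+\tau\bar{u}\mu)$ of the unit disc satisfies
\begin{displaymath}
\phi(0)=\tau u\quad\text{and}\quad|\phi^{-1}(\tau)|=\frac{\tau|1-u|}{|1-\tau^{2}\bar{u}|}\leq\frac{2\tau}{1+\tau^{2}}.
\end{displaymath}
Let $q_{0}:=\phi(cB)$ with $c:=\phi^{-1}(\tau)/B(\mu_{0})$. Since $|c|<1$, the function $q_{0}$ is holomorphic near the closed unit disc and has modulus less than one on it. Moreover,
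\begin{displaymath}
q_{0}(\widehat{T})=\tau\big(uI+(1-u)Q\big).
\end{displaymath}
The matrix $(I-\widehat{\Pi})Q$ has rank one and trace $1-\xi\neq0$. It therefore has an eigenvector in $\mathcal{R}(I-\widehat{\Pi})$ with eigenvalue $1-\xi$. This is also an eigenvector of $(I-\widehat{\Pi})q_{0}(\widehat{T})$, with eigenvalue $\tau(1-\xi+u\xi)$ of modulus $\tau\Phi(\xi)>\gamma$. A Taylor polynomial $q$ of $q_{0}$ of high degree lies in $\mathscr{Q}$ and satisfies~\eqref{barrier} at $\theta$. By continuity, it does so in a neighborhood of $\theta$.
\end{proof}

On a finite grid, we obtain the following consequence. Antiperiodic boundary conditions are used only to remove the constant null vector.

\begin{corollary}\label{cor:barrier}
Pose the two-grid method found in Theorem~{\rm\ref{thm:barrier}} on an antiperiodic grid with sufficiently many coarse cells in each direction, and assume that $A_{\rm c}$ is nonsingular.
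\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item Every HPD matrix $X$ with $\|T\|_{X}\leq1$ satisfies $\|I-\Pi\|_{X}>\gamma$.
\item For every HPD matrix $Y$, some complex linear coarse solver with $\|E_{\rm c}\|_{Y}<1$ makes the inexact two-grid method diverge.
\end{enumerate}
\end{corollary}

\begin{proof}
A sufficiently large grid has a frequency in the open set of Theorem~\ref{thm:barrier}. Its space of harmonics is invariant under $T$ and $\Pi$, so $\rho((I-\Pi)q(T))>\gamma$. Apply~\eqref{vN} and Corollary~\ref{cor:diverge}.
\end{proof}

Part (ii) shows that the conclusion of the inexact theory in~\cite{Xu}, and not only its hypothesis, fails on this level.

We next allow variable coefficients and other boundary conditions. Consider two-grid methods indexed by a mesh size $h\to0$, whose smoothers $T_{h}$ are products of a fixed number of factors $I-M_{h,i}^{-1}A_{h}$. Assume the following.
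\begin{itemize}[leftmargin=0.8cm]
\item In the region $|hj|\leq1$, the fine and coarse cells are indexed by $j\in\Z^{d}$ and $j\in s\Z^{d}$. The matrices $A_{h}$, $R_{h}$, $P_{h}$, and $M_{h,i}$ couple these cells only to cells within a fixed distance. Their stencil entries at $j$ are $C^{\infty}$ functions of $(hj,h)$ up to $h=0$, which may depend on $j$ modulo $s$.
\item The spectral norms of these matrices, of $M_{h,i}^{-1}$, and of $(R_{h}A_{h}P_{h})^{-1}$ are bounded by a power of $1/h$.
\end{itemize}
Nothing else is assumed outside the region. The \textit{frozen} method has the constant stencils obtained at $(hj,h)=(0,0)$. The proof below uses wave packets, a standard tool for matrices with slowly varying entries; cf.~\cite{TC}.

\begin{theorem}\label{thm:variable}
Suppose that the frozen method satisfies~\eqref{barrier} for some $q\in\mathscr{Q}$, at a frequency $\theta$ where the frozen symbols of the coarse matrix and of all $M_{h,i}$ are nonsingular. Let $X_{h}$ be HPD matrices whose condition numbers are bounded by a power of $1/h$. If $\|T_{h}\|_{X_{h}}\leq1$, then
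\begin{displaymath}
\liminf_{h\to0}\|I-\Pi_{h}\|_{X_{h}}>\gamma.
\end{displaymath}
\end{theorem}

\begin{proof}
For a smooth, compactly supported function $\varphi=(\varphi_{k})_{k}$ with one block for each harmonic, define the grid function
\begin{displaymath}
[\varphi]_{j}:=h^{d/4}\sum_{k}e^{\ii(\theta+2\pi k/s)\cdot j}\varphi_{k}(\sqrt{h}\,j).
\end{displaymath}
Then $\|[\varphi]\|_{2}\to\|\varphi\|_{L^{2}}$. On the coarse grid, use the same formula with $k=0$ only. We say that a polynomially bounded family $B_{h}$ has the symbol $\widehat{B}$ if, for each $\varphi$, there are smooth, compactly supported functions $\psi_{1},\psi_{2},\ldots$ such that, in the Euclidean norm,
\begin{displaymath}
B_{h}[\varphi]=[\widehat{B}\varphi]+\sum_{i=1}^{J-1}h^{i/2}[\psi_{i}]+O(h^{J/2})\quad\text{for every }J.
\end{displaymath}
By Taylor's formula, $A_{h}$, $R_{h}$, $P_{h}$, and $M_{h,i}$ have their frozen symbols at $\theta$. Symbols respect sums and products, since the expansions can be carried to any order. If $\widehat{B}$ is nonsingular and $B_{h}^{-1}$ is polynomially bounded, then $B_{h}^{-1}$ has the symbol $\widehat{B}^{-1}$. To see this, solve $B_{h}\mathbf{x}=[\varphi]$ order by order and apply $B_{h}^{-1}$ to the residual. Thus $W_{h}:=(I-\Pi_{h})q(T_{h})$ has the symbol $\widehat{W}:=(I-\widehat{\Pi})q(\widehat{T})$.

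Let $\lambda$ be an eigenvalue of $\widehat{W}$ with $|\lambda|>\gamma$. Write the characteristic polynomial of $\widehat{W}$ as $\chi(\mu)=(\mu-\lambda)^{\nu}\chi_{1}(\mu)$ with $\chi_{1}(\lambda)\neq0$. Take $\varphi\neq0$ with values in the eigenspace of $\lambda$, fix $J$, and set $\mathbf{v}_{h}:=\chi_{1}(W_{h})^{J}[\varphi]$. Then $\|\mathbf{v}_{h}\|_{2}$ has a positive limit. Since $\chi(W_{h})$ has the symbol zero,
\begin{displaymath}
(W_{h}-\lambda I)^{\nu J}\mathbf{v}_{h}=\chi(W_{h})^{J}[\varphi]=O(h^{J/2}).
\end{displaymath}
Suppose that $\|W_{h}\|_{X_{h}}\leq|\lambda|-\varepsilon$ along a subsequence, for some $\varepsilon>0$. Then
\begin{displaymath}
\varepsilon^{\nu J}\|\mathbf{v}_{h}\|_{X_{h}}\leq\|(W_{h}-\lambda I)^{\nu J}\mathbf{v}_{h}\|_{X_{h}},
\end{displaymath}
so the condition number of $X_{h}$ is at least a constant times $h^{-J}$. For large $J$, this is a contradiction. Hence $\liminf\|W_{h}\|_{X_{h}}\geq|\lambda|$, and~\eqref{vN} completes the proof.
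\end{proof}

\begin{remark}
Under these assumptions, it suffices to verify (H1)--(H4) for the hierarchy frozen at a single interior point. A continuous flow whose direction is not constant on some connected set without stagnation points takes infinitely many directions, so (H4) holds somewhere.
\end{remark}

\section{Application to the upwind scheme}\label{sec:ex}

The standard upwind discretization of a convection-diffusion operator with constant coefficients has a symbol of the form
\begin{equation}\label{upwind}
a(\theta)=\sum_{j=1}^{d}\Big(c_{j}^{-}\big(1-e^{-\ii\theta_{j}}\big)+c_{j}^{+}\big(1-e^{\ii\theta_{j}}\big)\Big),\qquad c_{j}^{\pm}>0.
\end{equation}
Set $c_{j}:=c_{j}^{-}+c_{j}^{+}$ and $\beta_{j}:=c_{j}^{-}-c_{j}^{+}$. We assume that $\beta\neq0$ and scale so that $|\beta|=1$. For $d=2$, this is the stencil used in the experiments of~\cite{Xu}. The classification is already restrictive for two grids.

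\begin{corollary}\label{cor:five}
Let $a$ be given by~\eqref{upwind} with $d=2$, and let $\Gamma$ be any coarse lattice. Suppose that $r,p\in\mathscr{L}$, that $a_{\rm c}\not\equiv0$, and that $(r,p)$ is compatible in some translation-invariant norm. Then one of the following holds.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item $P=A^{T}P_{0}$ or $R=R_{0}A^{T}$, where $P_{0}$ or $R_{0}$ has a finite stencil.
\item The cyclic reduction symbol $\prod_{\zeta\in\mathcal{G}}a_{\zeta}$ divides $a_{\rm c}$. In particular, the coarse stencil is at least $2|\mathcal{G}|$ fine cells wide.
\end{enumerate}
\end{corollary}

\begin{proof}
The Newton polygon of $a$ has the four primitive edges $\pm(1,1)$ and $\pm(1,-1)$. A nontrivial factorization would thus consist of two binomials, whose product has only four terms. Hence $a$ is irreducible. The symbols $a$, $a^{*}$, and $a_{\zeta}$ have the same exponents and the same nonzero constant term, so two of them are either equal or coprime. It follows that $a^{*}$ is coprime to $a$ and that the $a_{\zeta}$ are pairwise coprime.

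Write $rap=gc$ as in Theorem~\ref{thm:pairs}. If $a$ divides $g$, then so does $a^{*}$, and hence $a^{*}$ divides $p$ or $r$. Otherwise, $a$ divides $c$. Then all $a_{\zeta}$ divide $c$, which divides $a_{\rm c}$.
\end{proof}

The prolongation $M^{-1}A^{T}R^{T}$ of~\cite{Xu}, with a Jacobi smoother $M$, is of type (i). Our last theorem shows that the constant in Theorem~\ref{thm:barrier} cannot be improved. Note that (H4) holds for every stencil size if $\beta$ is not parallel to an integer vector.

\begin{theorem}\label{thm:sharp}
Let $s\geq2$ and $\varepsilon>0$. There is a hierarchy satisfying {\rm(H1)--(H3)}, with the operator~\eqref{upwind} on every level, piecewise constant prolongation, and a fixed number of damped Jacobi sweeps, that has the following property. On every level and for every $\theta\notin(2\pi/s)\Z^{d}$, some HPD matrix $X$ satisfies
\begin{displaymath}
\|\widehat{T}(\theta)\|_{X}\leq1\quad\text{and}\quad\|I-\widehat{\Pi}(\theta)\|_{X}\leq\gamma_{s}+\varepsilon.
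\end{displaymath}
For $s=2$, one sweep suffices, and these matrices define a translation-invariant norm equivalent to the $\sqrt{A^{T}A}$-norm.
\end{theorem}

\begin{proof}
We may assume that $0\neq\theta\in[-\pi/s,\pi/s]^{d}$. In this proof, a subscript $k$ on a symbol denotes evaluation at $\theta+2\pi k/s$. The Jacobi sweep with $M=\frac32\diag(A)$ has the symbol $\frac13+\frac23(1-a/\sum_{j}c_{j})$. Its modulus is less than one outside $2\pi\Z^{d}$, so (H3) holds for any fixed number of sweeps.

Let $p(\theta):=\prod_{j}\frac1s\sum_{l=0}^{s-1}e^{-\ii l\theta_{j}}$ and $f(\theta):=a(s\theta)/s$. Direct computation gives
\begin{displaymath}
\sum_{k}|p_{k}|^{2}=1\quad\text{and}\quad\sum_{k}|p_{k}|^{2}a_{k}=f.
\end{displaymath}
For an integer $J\geq1$, define
\begin{displaymath}
\psi:=\Big(1-\frac{|a|^{2}}{\max|a|^{2}}\Big)^{J},\qquad\chi:=\sum_{k}|p_{k}|^{2}\psi_{k},\qquad g:=\chi a+(1-\psi)f,\qquad r:=\frac{\bar{p}g}{a}.
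\end{displaymath}
The functions $\psi$ and $\chi$ take values in $[0,1]$, and $\chi$ and $f$ have period $2\pi/s$. Since $a$ divides $1-\psi$, the symbol $r$ is a trigonometric polynomial. It equals one at the origin and vanishes at the other points $2\pi k/s$. Furthermore,
\begin{displaymath}
\sum_{k}r_{k}a_{k}p_{k}=\chi f+(1-\chi)f=f.
\end{displaymath}
Thus the pair $(r,p)$ reproduces $a$ on the next level, and (H1) and (H2) hold. We have $\widehat{\Pi}=\mathbf{p}\mathbf{y}^{*}/f$ with $\mathbf{p}=(p_{k})$ and $\mathbf{y}=(p_{k}\bar{g}_{k})$, so
\begin{equation}\label{rankone}
\|I-\widehat{\Pi}\|_{X}=\|\widehat{\Pi}\|_{X}=\|\mathbf{p}\|_{X}\|\mathbf{y}\|_{X^{-1}}/|f|.
\end{equation}

First take $X=\diag(x_{k})$ with the weight $x:=\chi|a|+(1-\psi)|f|\geq|g|$. This weight is continuous and positive outside $2\pi\Z^{d}$, and $x/|a|\to1$ at the origin. It is therefore comparable to $|a|$. Clearly, $\|\widehat{T}\|_{X}\leq1$, and~\eqref{rankone} gives
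\begin{equation}\label{diagbound}
\|\widehat{\Pi}\|_{X}\leq\frac{1}{|f|}\sum_{k}|p_{k}|^{2}x_{k}=\chi S+1-\chi,\qquad S:=\frac{1}{|f|}\sum_{k}|p_{k}|^{2}|a_{k}|\geq1.
\end{equation}
Let $\delta>0$ be small. On $|\theta|\geq\delta$, the function $S$ is bounded and $\chi\to0$ uniformly as $J\to\infty$. The required estimate thus holds there for large $J$. It remains to prove $\|\widehat{\Pi}\|_{X}\leq\gamma_{s}+O(\delta)$ for $|\theta|<\delta$, uniformly in $J$.

Set $\xi:=|p_{0}|^{2}a_{0}/f$, $\kappa:=\frac12\sum_{j}c_{j}\theta_{j}^{2}$, and $t:=\beta\cdot\theta$. Taylor expansion gives $\xi=(\kappa+\ii t)/(s\kappa+\ii t)+O(\delta)$. Since $|s\kappa+\ii t|^{2}=|\kappa+\ii t|^{2}+(s^{2}-1)\kappa^{2}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{CS}
\Phi(\xi)=\frac{|\kappa+\ii t|+(s-1)\kappa}{|s\kappa+\ii t|}+O(\delta)\leq\sqrt{1+\frac{s-1}{s+1}}+O(\delta)=\gamma_{s}+O(\delta).
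\end{equation}
If $s=2$, then $a_{k}=a(\pi k)+O(\delta)$ with $a(\pi k)>0$ for $k\neq0$. Hence $S=(1+O(\delta))\Phi(\xi)$, and~\eqref{diagbound} and~\eqref{CS} finish this case.

For $s>2$, we change the norm on $|\theta|<\delta$. Let $\mathbf{p}'$ and $\mathbf{y}'$ consist of the components with $k\neq0$. For these $k$, the values $a_{k}$ lie in a fixed compact subset of the open right half-plane, and $1-\psi_{k}$ is bounded below. Also, $\re f\geq0$. After a common rotation by a small fixed angle of suitable sign, all these $g_{k}$ therefore have real parts at least a constant times $\chi+|f|$. Since $|g_{k}|=O(\chi+|f|)$, we obtain
\begin{displaymath}
|\mathbf{y}'^{*}\mathbf{p}'|\geq c\,\|\mathbf{y}'\|_{2}\|\mathbf{p}'\|_{2}
\end{displaymath}
with $c>0$ independent of $\theta$ and $J$. Consequently, some HPD matrix $X'$ with uniformly bounded condition number maps $\mathbf{p}'$ to a unimodular multiple of $\mathbf{y}'$.

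Take $X=\diag(|g_{0}|,X')$; here $g_{0}\neq0$, because $\re g_{0}>0$. A sufficiently large fixed number of sweeps gives $\|\widehat{T}\|_{X}\leq1$. By~\eqref{rankone},
\begin{displaymath}
\|\widehat{\Pi}\|_{X}=\frac{|p_{0}|^{2}|g_{0}|+|\mathbf{y}'^{*}\mathbf{p}'|}{|f|}=\Phi\big(\chi\xi+|p_{0}|^{2}(1-\psi_{0})\big).
\end{displaymath}
As $0\leq|p_{0}|^{2}(1-\psi_{0})\leq1-\chi$, the argument of $\Phi$ is a convex combination of $\xi$ and a point of $[0,1]$. Hence $\|\widehat{\Pi}\|_{X}\leq\Phi(\xi)$, and~\eqref{CS} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that an energy norm is necessary if a two-grid method is to converge with every nonexpansive complex linear coarse solver. For scalar constant stencils and translation-invariant norms, sparse compatible hierarchies come only from Hermitian semidefinite factors, two-point factors, and normal equations. For convection-diffusion hierarchies satisfying (H1)--(H4), no choice of inner products in which the smoothers are nonexpansive keeps the corrections on all levels below a constant smaller than $\sqrt{2s/(s+1)}$, and this value can be approached. A norm-based theory for these hierarchies must therefore allow some amplification, either by the smoother or by the correction. Our lower bound does not cover unstructured or flow-adapted coarsening, or coarse operators that are not of Petrov--Galerkin form.

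\end{document}
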